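# Closed-Loop Consistency of Dithered Approximate Model Predictive Control for Smooth Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate model predictive control trains a policy by minimizing an average loss, whereas its stability theory asks for small errors at every state. When the optimal input is set-valued, a continuous policy can meet the first requirement and fail the second. We prove that average errors suffice for the one-step look-ahead loss if a small dither is added to the input. We assume smooth dynamics and penalties, box input constraints, a semiconcave value function approximation, and an invertibility and twist condition. The last condition holds, for example, with invertible drift, additive inputs, and a separate strongly convex input cost. The learned policy may be any measurable map into the input set.

Suppose that the predictive controller is stabilizing, a terminal controller takes over near the origin, and the dither is selected from logarithmically many simulated runs. Then, for initial states with a bounded density, the failure probability and the expected truncated excess cost are at most linear in the average learning errors, in every state dimension. The constant can be exponential in the length of the transient. For additive inputs with inactive bounds, we reduce its exponential part to the compression factor of the optimal policies themselves. Examples show that neither the dither, nor semiconcavity, nor smoothness can be dropped.

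## I. Introduction

Model predictive control (MPC) handles constraints and nonlinear dynamics by solving an optimal control problem at every step. Approximate MPC (AMPC) moves this work offline and deploys a trained neural network (NN). In nonconvex problems such as obstacle avoidance, the optimal input can be set-valued and can jump.

Milios et al. [1], building on [2], [3], address this in two stages. They regress the MPC value function and then train the policy on the resulting one-step look-ahead cost. They prove statistical consistency if the NN class contains a continuous optimal policy, and input-to-state stability (ISS) in terms of uniform error bounds for both NNs. However, where the optimal input jumps between separated branches, a continuous policy must pass through the poor inputs in between. Training can then deliver only a small *average* error. It is not clear what such an error says about the closed loop, because the policy itself selects the states that are visited.

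Existing approaches to this question need further hypotheses or further data. In AMPC, error bounds are validated on closed-loop trajectories of the trained controller [4], or extended from the samples using regularity of the MPC law [5]. Approximate dynamic programming works with average errors under a concentrability assumption, which bounds closed-loop distributions by the sampling distribution [6], [7]. For deterministic systems, this assumption generally fails when it is imposed on all policies. The convergence result in [8] for regression-based feedback requires a $C^2$ value function.

In imitation learning, errors can compound exponentially [9]. Noise is an established remedy, both at deployment [10] and in the demonstrations [11], under incremental stability assumptions. Log-loss cloning also avoids compounding, by matching the action distribution of a given expert [12]. A small look-ahead loss, in contrast, does not imply closeness to any given expert.

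*Contribution:* We consider smooth soft constrained MPC with box input constraints, under the invertibility and twist condition of Assumption 2, and with a semiconcave value approximation. We do not assume uniqueness of minimizers, a growth condition around them, incremental stability, or continuity of any policy.

1) *Closed-loop consistency.* Under a dither of amplitude $\sigma$, all inputs applied in the operating region over a finite time window are $O(\sigma^2)$-optimal, except on an event of controlled probability. This probability is at most a constant times the probability that a learning error exceeds $\sigma^2$ under the sampling distribution. The constant is independent of $\sigma$ and of the policy, but can be exponential in the window length (Theorem 1).

2) *Safety and performance.* For a stabilizing MPC with a terminal controller, selecting the dither by simulation makes the failure probability and the expected truncated excess cost linear in the average errors (Theorem 2). With $n_p$ parameters and $N_s$ samples, the closed-loop rate is $n_p/N_s$, up to logarithms and approximation and optimization errors (Theorem 3).

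3) *Limits.* Without dither, arbitrarily small errors can cause almost certain constraint violation, even in a linear-quadratic problem. With the nonsmooth exact penalties favored in [1], the exponent can degrade with the state dimension (Section V).

The guarantees are probabilistic in the initial state and the dither. They therefore complement the worst-case guarantees of [1].

The main observation is that nearly optimal inputs are set-valued forward in time but nearly unique backward in time. Inputs that *leave* a given state can be far apart, whereas inputs that *arrive* at a given state are close together. For exact minimizers, this is related to the Monge–Mather shortening principle [13, Ch. 8] and to the regularity of value functions along optimal trajectories [14]. Semiconcavity is also known to give $L^1$ stability of Hamilton–Jacobi equations [15]. We prove a version for approximate minimizers and use it to derive concentrability for all nearly optimal dithered policies at once.

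*Outline:* Section II states the problem and Section III the learning procedure. Section IV contains the analysis, and Section V gives analytical examples.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $e_i$ the $i$-th unit vector, and $t_+=\max(t,0)$. We write $\mathbb P_{\mathcal S}$ and $\mathbb E_{\mathcal S}$ for the sampling distribution, $\mathbb E_{\mathcal D}$ for the mean over a data set, and $\mathbb P$ and $\mathbb E$ for the initial state and the dither. Constants denoted by $C$ may change between lines and never depend on the policy or the dither amplitude.

## II. Preliminaries

We consider the system
$$x(k+1)=f(x(k),u(k)),$$
with a closed, possibly nonconvex state constraint set $\mathbb X\subseteq\mathbb R^n$ and an input box $\mathbb U=\prod_{i=1}^m[\underline u_i,\overline u_i]$ with nonempty interior.

### A. Soft Constrained MPC

The MPC value function is
$$V(x):=\min_{u_0,\dots,u_{N-1}\in\mathbb U}\ \sum_{i=0}^{N-1}\ell(x_i,u_i)+V_{\mathrm f}(x_N),\qquad x_0=x,\quad x_{i+1}=f(x_i,u_i).$$
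A state constraint $g(x)\le0$ enters the costs through a tightened penalty such as $\rho\,(g(x)+\eta)_+^2$.

**Assumption 1.** The functions $f$, $\ell\ge0$, and $V_{\mathrm f}\ge0$ are differentiable with locally Lipschitz derivatives.

Let $\mathcal X$ be the compact region in which the learned policy is to operate. Let $\mathcal S$ be a compact convex set whose interior contains $\mathcal X$ and $f(\mathcal X,\mathbb U)$. For constants $M,G,\kappa$, let $\mathcal V$ be the class of $G$-Lipschitz functions $W:\mathcal S\to[-M,M]$ for which $W-\frac\kappa2\|\cdot\|^2$ is concave. Such functions are called semiconcave.

On $\mathcal S$, the function $V$ is a minimum of functions with uniformly bounded and uniformly Lipschitz gradients. We can therefore choose the constants such that $V\in\mathcal V$, and we do so.

For $W\in\mathcal V$, $x\in\mathcal X$, and $u\in\mathbb U$, define the look-ahead loss and its gap by
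$$L_W(x,u):=\ell(x,u)+W(f(x,u)),\qquad \Delta_W(x,u):=L_W(x,u)-\min_{v\in\mathbb U}L_W(x,v).$$
We fix a Borel selection $\pi_W^*$ of the minimizers. Let $H(x,u,\lambda):=\ell(x,u)+\lambda^\top f(x,u)$, with input gradient $H_u$.

**Assumption 2.** There are $j_0,\mu>0$ with the following properties.

1. For each $u\in\mathbb U$, the map $f(\cdot,u)$ is injective on $\mathcal X$ and satisfies $|\det f_x|\ge j_0$ there.
2. If $x,x'\in\mathcal X$, $u,u'\in\mathbb U$, $f(x,u)=f(x',u')$, and $\|\lambda\|\le G$, then
$$\big(H_u(x,u,\lambda)-H_u(x',u',\lambda)\big)^\top(u-u')\ge\mu\|u-u'\|^2.\tag{1}$$

We call (1) the twist condition. It does not make $L_W(x,\cdot)$ convex. Assumption 2 holds in the following cases, where $r$ is strongly convex and $q$ may be nonconvex.

- *Additive inputs.* Let $f=a(x)+Bu$ and $\ell=q(x)+r(u)$, where $a$ is injective with nonsingular Jacobian. Then $H_u=\nabla r(u)+B^\top\lambda$, so (1) holds for every $B$ and $G$.
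- *Penalized input increments.* Let $z^+=F(z,v)$ be a smooth system for which each $F(\cdot,v)$ is a diffeomorphism. With $x=(z,v)$ and $x^+=(F(z,v),v+u)$, it has the preceding form. Bounds on $v$ are then treated as soft constraints.
- *Fast sampling.* Let $f=x+h(a(x)+B(x)u)$ and $\ell=h(q(x)+r(u))$, with $h(1+G)$ small. Equal successors imply $\|x-x'\|\le Ch\|u-u'\|$. Hence (1) holds with $\mu=h(\mu_r-CGh)$, where $\mu_r$ is the convexity modulus of $r$.

The next assumption is needed only for Theorems 2 and 3.

**Assumption 3.** There are $c,\ell_0>0$, $\varepsilon_{\mathrm f}\ge0$, and a closed set $\mathbb X_{\mathrm f}$ such that, with $\Omega:=\{x\mid V(x)\le c\}$:

1. $\Omega\subseteq\mathbb X$ and $\Omega\setminus\mathbb X_{\mathrm f}\subseteq\mathcal X$.
2. For $x\in\Omega\setminus\mathbb X_{\mathrm f}$, we have $\min_{u\in\mathbb U} L_V(x,u)\le V(x)$ and $\min_{u\in\mathbb U}\ell(x,u)\ge\ell_0$.
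3. From each $x\in\mathbb X_{\mathrm f}$, a terminal controller steers the state asymptotically to the origin within the constraints, at a total cost of at most $V_{\mathrm f}(x)\le V(x)+\varepsilon_{\mathrm f}$.

These are the usual decrease and terminal conditions. With the penalty above, $\Omega\subseteq\mathbb X$ holds if $\rho\eta^2\ge c$.

### B. Problem Formulation and Objectives

States are sampled from a user-defined density $p$ on $\mathcal S$ that is bounded above and away from zero. For a value approximation $\hat V$ and a policy $\pi$, define
$$\varepsilon_V(x):=|\hat V(x)-V(x)|,\qquad \varepsilon_\pi(x):=\Delta_{\hat V}(x,\pi(x)),$$
with $\varepsilon_\pi:=0$ outside $\mathcal X$. The ISS result of [1] uses uniform bounds on these two errors. We use only their tails and their mean,
$$\mathcal E(t):=\mathbb P_{\mathcal S}\{\varepsilon_\pi>t\}+2\,\mathbb P_{\mathcal S}\{\varepsilon_V>t\},\qquad \bar\varepsilon:=\mathbb E_{\mathcal S}[\varepsilon_\pi+2\varepsilon_V].$$

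The initial state has a bounded density $p_0$ on $\mathcal S$. Our first objective is to bound the true gap $\Delta_V$ along the closed loop in terms of $\mathcal E$. The second is to bound the failure probability and the excess cost by a multiple of $\bar\varepsilon$.

## III. Dithered Imitation Learning for AMPC

We keep the two stages of [1], restrict the value NN to be semiconcave, and dither the input at deployment.

### A. Loss Function

The policy is trained on the loss $L_{\hat V}$ of [1]. We require only the following.

**Assumption 4.** The value approximation satisfies $\hat V\in\mathcal V$, and $\pi:\mathbb R^n\to\mathbb U$ is Borel measurable.

Semiconcavity can be built in by subtracting an input convex NN [16] from $\frac\kappa2\|x\|^2$, or by taking a minimum of paraboloids.

### B. Imitation Learning Procedure

Let $\sigma>0$ and let $\xi$ be uniform on $[-1,1]^m$. For $v\in\mathbb U$, define
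$$D_\sigma(v,\xi)_i:=\begin{cases}v_i+\sigma\xi_i&\text{if }[v_i-\sigma,v_i+\sigma]\subseteq[\underline u_i,\overline u_i],\\ \text{the bound nearest to }v_i&\text{otherwise,}\end{cases}$$
with ties resolved to the lower bound. Nearly saturated inputs are thus saturated exactly. Moving them inward could cost order $\sigma$, whereas we need order $\sigma^2$. The controller is
$$u(k)=D_\sigma\big(\pi(x(k)),\xi(k)\big),\tag{2}$$
where the $\xi(k)$ are independent of each other and of $x(0)$.

Under Assumption 3, let $T:=\lfloor c/\ell_0\rfloor+1$. The terminal controller takes over at the first time $\tau$ with $x(\tau)\in\mathbb X_{\mathrm f}$. The cost of a run is
$$J_\sigma:=\sum_{k<\tau}\ell(x(k),u(k))+V_{\mathrm f}(x(\tau))$$
if $\tau\le T$ and $x(0),\dots,x(\tau)\in\mathbb X$, and $J_\sigma:=\infty$ otherwise. A finite value implies constraint satisfaction for all times and convergence to the origin, and it bounds the infinite-horizon cost.

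> **Algorithm 1: Learning and deployment**
>
> **Input:** Data sets $\mathcal D_V$ and $\mathcal D_X$, NNs $V_\theta\in\mathcal V$ and $\pi_\theta$, an amplitude $\sigma_0$, and an integer $N_\sigma\ge1$.
>
> 1. Obtain $\hat V$ by minimizing $\mathbb E_{\mathcal D_V}|V_\theta(x)-V(x)|$.
> 2. Obtain $\pi$ by minimizing $\mathbb E_{\mathcal D_X}[\mathbf 1_{\mathcal X}(x)L_{\hat V}(x,\pi_\theta(x))]$.
> 3. Given $x(0)$, simulate (2) once for each $\sigma_j=2^{-j}\sigma_0$, $j=1,\dots,N_\sigma$. Apply the run with the least cost $J^*:=\min_jJ_{\sigma_j}$.

Step 3 needs at most $N_\sigma T$ evaluations of the policy and the model. It can be replaced by a single fixed amplitude, with the guarantee of Theorem 2(i). Theorems 1 and 2 do not depend on how $\hat V$ and $\pi$ were obtained.

## IV. Theoretical Analysis

Assumptions 1, 2, and 4 hold throughout this section.

### A. Backward Uniqueness

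Let $W\in\mathcal V$, $x\in\mathcal X$, $u\in\mathbb U$, and $y=f(x,u)$. Since $y$ is interior to $\mathcal S$, there is a vector $\lambda$ with $\|\lambda\|\le G$, depending only on $W$ and $y$, such that
$$W(y')\le W(y)+\lambda^\top(y'-y)+\tfrac\kappa2\|y'-y\|^2\qquad\text{for all }y'\in\mathcal S.$$
Inserting $y'=f(x,v)$ and expanding $H$ in the input gives
$$\Delta_W(x,v)\le\Delta_W(x,u)+H_u(x,u,\lambda)^\top(v-u)+\tfrac K2\|v-u\|^2\qquad\text{for all }v\in\mathbb U.\tag{3}$$
Here $K$ is the larger of $\mu$ and $\operatorname{Lip}(\ell_u)+G\operatorname{Lip}(f_u)+\kappa\sup\|f_u\|^2$, evaluated on $\mathcal X\times\mathbb U$. We set
$$\varrho:=\frac{\sqrt{2K(2+Km)}}{\mu},\qquad \Lambda:=\frac{(2+\varrho)^m}{j_0},\qquad C_1:=4+Km.$$

**Lemma 1.** Let $W\in\mathcal V$, $x,x'\in\mathcal X$, and $u,u'\in\mathbb U$. If $f(x,u)=f(x',u')$, then
$$\|u-u'\|^2\le\frac{4K}{\mu^2}\big(\Delta_W(x,u)+\Delta_W(x',u')\big).$$

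*Proof.* The two pairs have the same successor, so (3) holds for both with the same $\lambda$. Let $t=\mu/(2K)\le1$. Apply (3) at $(x,u)$ with $v=u+t(u'-u)$, and at $(x',u')$ with $v=u'+t(u-u')$. Both left-hand sides are nonnegative. Adding the inequalities and using (1) gives
$$0\le\Delta_W(x,u)+\Delta_W(x',u')-(t\mu-Kt^2)\|u-u'\|^2 .$$
The claim follows from $t\mu-Kt^2=\mu^2/(4K)$. ∎

**Lemma 2.** For $W\in\mathcal V$, $x\in\mathcal X$, $v\in\mathbb U$, and every value of $\xi$,
$$\Delta_W(x,D_\sigma(v,\xi))\le2\Delta_W(x,v)+Km\sigma^2 .$$

*Proof.* Let $d=D_\sigma(v,\xi)-v$, so that $\|d\|^2\le m\sigma^2$. The reflected point $v-d$ lies in $\mathbb U$. For dithered coordinates this holds by definition. For the others, it holds because the nearest bound is at most half the interval length away. Apply (3) at $(x,v)$ to $v+d$ and $v-d$ and add. The linear terms cancel, and $\Delta_W(x,v-d)\ge0$. ∎

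For $f=x+u$ with inactive bounds, the dither alone bounds the density of the successor by $(2\sigma)^{-n}$. The next bound does not involve $\sigma$, and it does not require the inputs to reach all state directions.

**Lemma 3.** Let $W\in\mathcal V$, let $\pi$ be any Borel policy with values in $\mathbb U$, and let $\mathcal G$ be a Borel subset of $\{x\in\mathcal X\mid\Delta_W(x,\pi(x))\le\sigma^2\}$. For every Borel function $\varphi\ge0$,
$$\int_{\mathcal G}\mathbb E\,\varphi\big(f(x,D_\sigma(\pi(x),\xi))\big)\,dx\le\Lambda\int_{\mathcal S}\varphi\,dy,\tag{4}$$
$$\int_{\mathcal X}\varphi\big(f(x,\pi_W^*(x))\big)\,dx\le\Lambda\int_{\mathcal S}\varphi\,dy.\tag{5}$$

*Proof.* For every $v\in\mathbb U$, the law of $D_\sigma(v,\xi)$ is bounded by the measure
$$\nu:=\bigotimes_{i=1}^m\Big(\frac{du_i}{2\sigma}+\delta_{\underline u_i}+\delta_{\overline u_i}\Big)$$
on $\mathbb U$. Let $\alpha=(2+Km)\sigma^2$. The nearly optimal inputs that arrive at $y$ form the set
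$$\mathcal I(y):=\{u\in\mathbb U\mid f(x,u)=y\text{ and }\Delta_W(x,u)\le\alpha\text{ for some }x\in\mathcal X\}.$$
The graph of $\mathcal I$ is compact. By Lemma 1, $\mathcal I(y)$ has diameter at most $2\varrho\sigma$. It lies in a product of intervals of this length, and hence $\nu(\mathcal I(y))\le(\varrho+2)^m$.

By Lemma 2, every dithered input at a state in $\mathcal G$ has gap at most $\alpha$. We substitute $y=f(x,u)$ for each fixed $u$, using Assumption 2.1, and apply Tonelli's theorem. The left-hand side of (4) is then at most
$$\int_{\mathbb U}\int_{\mathcal X}\mathbf 1\{\Delta_W(x,u)\le\alpha\}\,\varphi(f(x,u))\,dx\,\nu(du)\le\frac1{j_0}\int_{\mathcal S}\varphi(y)\,\nu(\mathcal I(y))\,dy.$$
This proves (4).

For $\pi=\pi_W^*$, we may take $\mathcal G=\mathcal X$ for every $\sigma$. Letting $\sigma\to0$ gives (5) for continuous $\varphi$. By regularity of finite Borel measures, it holds for all Borel $\varphi\ge0$. ∎

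### B. Closed-Loop Consistency

The constant $\Lambda$ is conservative. For additive inputs, it can be replaced by almost the constant that the optimal policies themselves satisfy.

**Assumption 5.** We have $f=a(x)+Bu$ and $\ell=q(x)+r(u)$ with $r$ strongly convex, and $p$ is Lipschitz on $\mathcal S$. For $x\in\mathcal X$, all minimizers of $L_{\hat V}(x,\cdot)$ are interior to $\mathbb U$. The number $\gamma\ge1$ satisfies, for $W\in\{V,\hat V\}$ and all Borel $\varphi\ge0$,
$$\int_{\mathcal X}\varphi\big(f(x,\pi_W^*(x))\big)\,p(x)\,dx\le\gamma\int_{\mathcal S}\varphi\,p\,dy.\tag{6}$$

By (5), a finite $\gamma$ always exists. The case $\gamma=1$ means that $p$ is subinvariant under the optimal policies, as for the density functions of [17].

**Lemma 4.** Under Assumption 5, there are $C_2\ge1$ and $\bar\sigma>0$, independent of $\pi$, with the following property. Let $0<\delta\le1$, $\sigma\le\min(\delta,\bar\sigma)$, and $\mathcal G=\{x\in\mathcal X\mid\varepsilon_\pi(x)\le\delta^3\sigma^2\}$. For every Borel $\varphi\ge0$,
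$$\int_{\mathcal G}\mathbb E\,\varphi\big(f(x,D_\sigma(\pi(x),\xi))\big)\,p(x)\,dx\le(1+C_2\delta)\,\gamma\int_{\mathcal S}\varphi\,p\,dy.$$

The proof is in the Appendix.

**Theorem 1.** Suppose Assumptions 1, 2, and 4 hold, and let $T\ge1$ be any integer. Under the controller (2), with probability at least $1-\Gamma\,\mathcal E(\omega\sigma^2)$,
$$\Delta_V(x(k),u(k))\le C_1\sigma^2\quad\text{for every }k<T\text{ with }x(0),\dots,x(k)\in\mathcal X.\tag{7}$$
The constants can be chosen as follows.

(a) For every $\sigma>0$,
$$\omega=1,\qquad\Gamma=\frac{\sup p_0}{\inf p}\sum_{k=0}^T\Lambda^k.$$

(b) If Assumption 5 also holds and $\sigma\le\min\{\bar\sigma,1/(C_2T)\}$,
$$\omega=(C_2T)^{-3},\qquad\Gamma=3\sup\frac{p_0}{p}\,\sum_{k=0}^T\gamma^k.$$

*Proof.* Let $\mathcal G=\{x\in\mathcal X\mid\varepsilon_\pi(x)\le\omega\sigma^2\}$. In case (a), set $w=1$ and $\Lambda'=\Lambda$. In case (b), set $w=p$ and $\Lambda'=(1+1/T)\gamma$.

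Consider a measure on $\mathcal G$ with density at most $w$. After one step of (2), its density is at most $\Lambda'w$. This follows from (4) with $W=\hat V$, or from Lemma 4 with $\delta=1/(C_2T)$. By (5) or (6), the same holds after one step of $\pi_V^*$.

Let $A_k$ be the event that $x(0),\dots,x(k-1)\in\mathcal G$, and let $c_0=\sup(p_0/w)$. By induction, the law of $x(k)$ restricted to $A_k$ has density at most $c_0(\Lambda')^kw$. Likewise, the law of $y(k):=f(x(k),\pi_V^*(x(k)))$ restricted to $A_{k+1}$ has density at most $c_0(\Lambda')^{k+1}w$.

For each $k<T$, we discard three events:

- $A_k$ occurs and $x(k)\in\mathcal X\setminus\mathcal G$;
- $A_{k+1}$ occurs and $\varepsilon_V(x(k+1))>\omega\sigma^2$;
- $A_{k+1}$ occurs and $\varepsilon_V(y(k))>\omega\sigma^2$.

By the density bounds, their union has probability at most
$$c_0\,\sup(w/p)\sum_{k=0}^T(\Lambda')^k\,\mathcal E(\omega\sigma^2)\le\Gamma\,\mathcal E(\omega\sigma^2).$$

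Outside this union, $x(0),\dots,x(k)\in\mathcal X$ implies by induction that all these states lie in $\mathcal G$. Comparing $u(k)$ with $\pi_V^*(x(k))$ and applying Lemma 2 yields
$$\Delta_V(x(k),u(k))\le\Delta_{\hat V}(x(k),u(k))+\varepsilon_V(x(k+1))+\varepsilon_V(y(k))\le(2+Km)\sigma^2+2\sigma^2 .\qquad∎$$

In case (b), the only exponential factor is the one in (6). In particular, for a fixed $p$ with $\gamma=1$, the dependence on $T$ is polynomial.

### C. Safety and Performance

Suppose that $V(x(0))\le c-b$ almost surely, for some margin $b>0$. Take $T$ as in Section III-B and set $\sigma_0:=\sqrt{b/(TC_1)}$. The truncated excess cost of Algorithm 1 is
$$R:=\min\big\{b,\ (J^*-V(x(0))-\varepsilon_{\mathrm f})_+\big\}.$$
A failure, that is, $J^*=\infty$, gives $R=b$. The failure probability is therefore at most $\mathbb E[R]/b$.

**Theorem 2.** Suppose Assumptions 1–4 hold and $V(x(0))\le c-b$ almost surely. Take $\omega$ and $\Gamma$ from Theorem 1(a), or from Theorem 1(b) if its hypotheses hold for $\sigma=\sigma_0$.

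(i) For each fixed $0<\sigma\le\sigma_0$, with probability at least $1-\Gamma\mathcal E(\omega\sigma^2)\ge1-\Gamma\bar\varepsilon/(\omega\sigma^2)$, the closed loop satisfies the constraints for all times, converges to the origin, and has
$$J_\sigma\le V(x(0))+\varepsilon_{\mathrm f}+TC_1\sigma^2 .$$

(ii) With the selection in step 3 of Algorithm 1,
$$\mathbb E[R]\le\frac{4TC_1\Gamma}{\omega}\,\bar\varepsilon+4^{-N_\sigma}b.\tag{8}$$

*Proof.* (i) Suppose that (7) holds. We claim that, for $k\le\min(\tau,T)$,
$$V(x(k))+\sum_{i<k}\ell(x(i),u(i))\le V(x(0))+kC_1\sigma^2\le c.\tag{9}$$
This is clear for $k=0$. If it holds up to some $k<\min(\tau,T)$, then $x(0),\dots,x(k)$ lie in $\Omega\setminus\mathbb X_{\mathrm f}\subseteq\mathcal X$. By (7) and Assumption 3.2,
$$\ell(x(k),u(k))+V(x(k+1))\le V(x(k))+C_1\sigma^2,$$
which gives (9) for $k+1$.

If $\tau\ge T$, then (9) implies $T\ell_0\le c$, contrary to the definition of $T$. Hence $\tau<T$, and all states up to time $\tau$ lie in $\Omega\subseteq\mathbb X$. Assumption 3.3 and (9) give the remaining claims. Finally, $\mathcal E(t)\le\bar\varepsilon/t$ by Markov's inequality.

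(ii) We have $TC_1\sigma_j^2=4^{-j}b$ and $J^*\le J_{\sigma_j}$. Part (i) thus gives $\mathbb P\{R>4^{-j}b\}\le\Gamma\mathcal E(\omega\sigma_j^2)$. Splitting $\mathbb E[R]=\int_0^b\mathbb P\{R>t\}\,dt$ at the points $4^{-j}b$, we obtain
$$\mathbb E[R]\le4^{-N_\sigma}b+3TC_1\Gamma\sum_{j=1}^{N_\sigma}\sigma_j^2\,\mathcal E(\omega\sigma_j^2).$$
For each $s\ge0$, the geometric series $\sum_j\sigma_j^2\,\mathbf 1\{\omega\sigma_j^2<s\}$ is at most $4s/(3\omega)$. Apply this to $s=\varepsilon_\pi(x)$ and $s=\varepsilon_V(x)$ and average over $x$. The sum above is then at most $4\bar\varepsilon/(3\omega)$, which proves (8). ∎

The second term in (8) is of order $\bar\varepsilon$ once $N_\sigma\ge\log_4(1/\bar\varepsilon)$. If $V$ is the infinite-horizon optimal cost and $\varepsilon_{\mathrm f}=0$, then $R$ is the truncated regret. The linear dependence cannot be improved in general, since a policy may be wrong on a fraction of the initial states of order $\bar\varepsilon$.

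### D. Finite-Sample Guarantee

Let $\mathcal D_V$ and $\mathcal D_X$ be independent, each consisting of $N_s\ge2$ independent samples from $p$. Let both NNs have parameters in a compact subset of the unit ball of $\mathbb R^{n_p}$. Assume that they satisfy Assumption 4 for every parameter and are $\mathsf L$-Lipschitz in the parameter, uniformly in $x$, with $\mathsf L\ge2$. Their approximation errors are
$$a_V:=\min_\theta\mathbb E_{\mathcal S}|V_\theta-V|,\qquad a_\pi:=\min_\theta\mathbb E_{\mathcal S}[\mathbf 1_{\mathcal X}(x)\Delta_{\hat V}(x,\pi_\theta(x))].$$

**Theorem 3.** In this setting, suppose that the hypotheses of Theorem 2 hold, that steps 1 and 2 of Algorithm 1 reach their minima within $\varepsilon_{\mathrm{opt}}$, and that $N_\sigma=\lceil\log_4N_s\rceil$. For $\beta\in(0,1)$, with probability at least $1-\beta$ over the data,
$$\mathbb E[R]\le C\Big(a_V+a_\pi+\varepsilon_{\mathrm{opt}}+\frac{n_p\log(\mathsf LN_s)+\log(2/\beta)}{N_s}\Big).$$
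The constant $C$ depends on the control problem, on $\mathcal V$, and on $p$, $p_0$, and $b$, but not otherwise on the NN classes.

*Proof.* Subtracting $\mathbf 1_{\mathcal X}(x)\min_uL_{\hat V}(x,u)$ changes the objective of step 2 by a term that does not depend on $\theta$. Conditionally on the preceding stage, each stage therefore minimizes the empirical mean of a loss $g_\theta(x)\in[0,C]$ that is $C\mathsf L$-Lipschitz in $\theta$.

The variance of $g_\theta$ is at most $C\,\mathbb E_{\mathcal S}g_\theta$. For fixed $\theta$, Bernstein's inequality gives, with probability at least $1-2\exp(-t)$,
$$\mathbb E_{\mathcal S}g_\theta\le2\,\mathbb E_{\mathcal D}g_\theta+Ct/N_s,\qquad\mathbb E_{\mathcal D}g_\theta\le2\,\mathbb E_{\mathcal S}g_\theta+Ct/N_s .$$
Take a net of the parameter set with radius $1/(\mathsf LN_s)$ and at most $(3\mathsf LN_s)^{n_p}$ points, and let $t=n_p\log(3\mathsf LN_s)+\log(4/\beta)$. By a union bound and the Lipschitz property, both inequalities hold for all $\theta$, with a larger $C$, with probability at least $1-\beta/2$.

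The returned parameter then has risk at most $4\min_\theta\mathbb E_{\mathcal S}g_\theta+2\varepsilon_{\mathrm{opt}}+Ct/N_s$. Insert the bounds for both stages into (8), with the constants of Theorem 1(a). ∎

A small $a_\pi$ does not require a continuous optimal policy. It suffices to approximate one Borel selection in $L^1$, which sufficiently large ReLU NNs with clipped outputs can do.

## V. Illustrative Examples

We use the problem
$$f=x+u,\quad\ell=\tfrac12\|x\|^2+\|u\|^2,\quad V_{\mathrm f}=\|x\|^2,\quad\mathbb U=[-6,6]^n,\quad\mathbb X=[-2,2]^n .$$
Let $\mathcal X=\Omega$ be the unit ball and $\mathbb X_{\mathrm f}$ the ball of radius $1/8$. Let $p$ be uniform on $\mathcal S=[-8,8]^n$, and $p_0$ uniform on $\{1/2\le\|x\|\le3/4\}$. Assumptions 1–3 hold, with $V=\|x\|^2$ on $\mathcal S$, $\varepsilon_{\mathrm f}=0$, and
$$\Delta_V(x,u)=2\|u+x/2\|^2 .$$
Unless stated otherwise, $\hat V=V$. Policies are clipped to $\mathbb U$.

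### A. Necessity of the Dither

For small $s>0$, let $d=s^{n/(n+2)}$. Let $\phi$ be the continuous staircase that equals $jd$ on $\{|t-jd|\le(1-s)d/2\}$, $j\in\mathbb Z$, and is affine in between. Let $\psi$ be piecewise affine with values in $[0,1]$, equal to one within sup-distance $s$ of $d\,\mathbb Z^n$ and zero beyond sup-distance $2s$. Applying $\phi$ coordinatewise, set
$$\pi(x)=-x+\phi(x/2)+3\psi(x)e_1 .$$
This policy is continuous and piecewise affine, and hence a ReLU NN on $\mathcal S$. Since $\varepsilon_\pi\le4nd^2+36\psi^2$,
$$\bar\varepsilon\le C\big(d^2+(s/d)^n\big)\le Cs^{2n/(n+2)} .$$

Use any amplitude $0\le\sigma\le s$. With probability tending to one as $s\to0$, we have $\psi(x(0))=0$ and $\phi(x(0)/2)\in d\,\mathbb Z^n$. Then $\psi(x(1))=1$ and $1/8<\|x(1)\|<1/2$, so the first coordinate of $x(2)$ exceeds $2$.

Thus, without dither, the average error can tend to zero while the probability of constraint violation tends to one. The example also rules out a failure bound $C\bar\varepsilon\sigma^{-k}$ with $k<2n/(n+2)$. The exponent $2$ in Theorem 2(i) is therefore the smallest that is valid in all dimensions.

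### B. Necessity of a Semiconcave Value Approximation

Obtain $\hat V$ from $V$ by subtracting a smooth bump of height $30$ and radius $s$ centered at $3e_1$. For $x\in\mathcal X$, the input $3e_1-x$ has loss at most $\frac12+16+9-30<0$, while every input that misses the bump has nonnegative loss. The policy $\pi_{\hat V}^*$ has $\bar\varepsilon\le Cs^n$, and yet it leaves $\mathbb X$ in one step whenever $s+\sigma<1$.

### C. Exact Penalties

Let $n\ge2$ and write $x=(x_1,x'')$. Add the nonsmooth penalty $3\|x''\|_1$ to $\ell$ and $V_{\mathrm f}$. The problem separates by coordinates. The value function of each penalized coordinate $t$ is at least $3|t|$ and vanishes at zero. For $\|x\|\le1$ and $y=x+u$, it follows that
$$\pi_V^*(x)=(-x_1/2,\,-x''),\qquad\Delta_V(x,u)\ge2(y_1-x_1/2)^2+\|y''\|_1 .$$

Let $\pi=\pi_V^*+3\psi e_1$, where $\psi\in[0,1]$ is one for $\|x''\|_\infty\le s$ and zero for $\|x''\|_\infty\ge2s$. Then $\bar\varepsilon\le Cs^{n-1}$.

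Start at any state in the unit ball with $x_1\ge1/2$, and use any $\sigma\le1$. If the first input has gap at most $s$, and $s$ is small, then $x(1)\in\mathcal X\setminus\mathbb X_{\mathrm f}$ and $\psi(x(1))=1$. The second input then has gap at least $8$. Every such run therefore contains a gap of at least $s\ge(\bar\varepsilon/C)^{1/(n-1)}$. For a bounded sampling density, no dimension-independent exponent survives the removal of Assumption 1.

### D. Dependence on the Time Window

In the original smooth problem, (6) holds with $\gamma=2^n$. Consider the policy that adds $3e_1$ to the optimal input on the ball of radius $2^{-(T-1)}$ and is optimal elsewhere. It has $\mathcal E(t)\le C\gamma^{-(T-1)}$ for all $t>0$. For small $\sigma$, the state enters this ball before time $T$, so (7) fails with probability one. Hence $\Gamma\ge\gamma^{T-1}/C$, and the exponential factor in Theorem 1(b) cannot be improved.

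## References

[1] E. Milios, K. P. Wabersich, F. Berkel, F. Gruber, and M. N. Zeilinger, "Statistically consistent approximate model predictive control," arXiv:2511.09661, 2025.

[2] N. Chatzikiriakos, K. P. Wabersich, F. Berkel, P. Pauli, and A. Iannelli, "Learning soft constrained MPC value functions: Efficient MPC design and implementation providing stability and safety guarantees," in *Proc. L4DC*, 2024.

[3] A. Ghezzi, J. Hoffman, J. Frey, J. Boedecker, and M. Diehl, "Imitation learning from nonlinear MPC via the exact Q-loss and its Gauss-Newton approximation," in *Proc. IEEE CDC*, 2023.

[4] M. Hertneck, J. Köhler, S. Trimpe, and F. Allgöwer, "Learning an approximate model predictive controller with guarantees," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[5] H. Alsmeier, M. Pfefferkorn, and R. Findeisen, "Certified neural approximation of robust nonlinear model predictive control," arXiv:2610.29559, 2026.

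[6] R. Munos, "Performance bounds in $L_p$-norm for approximate value iteration," *SIAM J. Control Optim.*, vol. 46, 2007.

[7] S. Wang, J. Blanchet, and P. Glynn, "Fast convergence of policy regret in learning stochastic optimal control," arXiv:2605.26361, 2026.

[8] K. Kunisch and D. Vásquez-Varas, "Convergence of machine learning methods for feedback control laws: Averaged feedback learning scheme and data driven methods," arXiv:2407.18403, 2024.

[9] M. Simchowitz, D. Pfrommer, and A. Jadbabaie, "The pitfalls of imitation learning when actions are continuous," in *Proc. COLT*, 2025.

[10] A. Block, A. Jadbabaie, D. Pfrommer, M. Simchowitz, and R. Tedrake, "Provable guarantees for generative behavior cloning: Bridging low-level stability and high-level behavior," in *Proc. NeurIPS*, 2023.

[11] T. T. Zhang, D. Pfrommer, C. Pan, N. Matni, and M. Simchowitz, "Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control," arXiv:2507.09061, 2025.

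[12] D. J. Foster, A. Block, and D. Misra, "Is behavior cloning all you need? Understanding horizon in imitation learning," in *Proc. NeurIPS*, 2024.

[13] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[14] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[15] C.-T. Lin and E. Tadmor, "$L^1$-stability and error estimates for approximate Hamilton–Jacobi solutions," *Numer. Math.*, vol. 87, 2001.

[16] B. Amos, L. Xu, and J. Z. Kolter, "Input convex neural networks," in *Proc. ICML*, 2017.

[17] A. Rantzer, "A dual to Lyapunov's stability theorem," *Syst. Control Lett.*, vol. 42, 2001.

[18] A. S. Suggala and P. Netrapalli, "Online non-convex learning: Following the perturbed leader is optimal," in *Proc. ALT*, 2020.

## Appendix

### A. Proof of Lemma 4

Write $\pi^*=\pi_{\hat V}^*$ and $\epsilon=\delta^3\sigma^2$, and let $\mu_r$ be the convexity modulus of $r$. States where $\pi$ is close to $\pi^*$ are handled by (6). The remaining states are shown to contribute little to the density at every successor. The coordinatewise monotonicity used for this resembles the stability argument for perturbed minimizers in [18].

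*1) Choice of $\bar\sigma$.* By compactness, there is $d_0>0$ such that every input with $\Delta_{\hat V}(x,u)\le d_0$ for some $x\in\mathcal X$ is at distance at least $d_0$ from the boundary of $\mathbb U$. Choose $\bar\sigma$ such that
$$\bar\sigma^2\le d_0,\qquad(1+2\varrho)\bar\sigma\le d_0,\qquad f(\mathcal X,\mathbb U)+2\bar\sigma B[-1,1]^m\subseteq\mathcal S .$$
On $\mathcal G$, the applied input is then $\pi(x)+\sigma\xi$. Split $\mathcal G$ into
$$\mathcal G_1:=\{x\in\mathcal G\mid\|\pi(x)-\pi^*(x)\|_\infty\le\delta\sigma\},\qquad\mathcal G_2:=\mathcal G\setminus\mathcal G_1 .$$

*2) Contribution of $\mathcal G_1$.* For $x\in\mathcal G_1$, the cube of half-width $\sigma$ around $\pi(x)$ lies in the cube of half-width $(1+\delta)\sigma$ around $\pi^*(x)$. Therefore
$$\mathbb E\,\varphi\big(f(x,\pi(x)+\sigma\xi)\big)\le(1+\delta)^m\,\mathbb E\,\varphi\big(f(x,\pi^*(x))+(1+\delta)\sigma B\xi\big).$$
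For each $\xi$, apply (6) to the translate of $\varphi$, restricted to $f(\mathcal X,\mathbb U)$. Since $p$ is Lipschitz and bounded away from zero, undoing the translation costs a factor of at most $1+C\sigma$. As $\sigma\le\delta\le1$, the contribution of $\mathcal G_1$ is at most $(1+C\delta)\gamma\int_{\mathcal S}\varphi\,p\,dy$.

*3) Reduction for $\mathcal G_2$.* For $y\in\mathcal S$, let $E(y)$ be the set of $v\in\mathbb U$ for which there is $x_v\in\mathcal G_2$ with
$$a(x_v)+Bv=y,\qquad\|v-\pi(x_v)\|_\infty\le\sigma .$$
Since $a$ is a continuous injection on the compact set $\mathcal X$, the state $x_v$ is unique and depends continuously on $(y,v)$. Hence the graph of $E$ is Borel. By the substitution used in Lemma 3, the contribution of $\mathcal G_2$ is at most
$$C\sigma^{-m}\int_{\mathcal S}\varphi(y)\,p(y)\operatorname{vol}E(y)\,dy.\tag{10}$$
It remains to prove $\operatorname{vol}E(y)\le C\delta\sigma^m$. Fix $y$. We have $E(y)\subseteq\mathcal I(y)$, with $\mathcal I$ defined for $W=\hat V$, so the diameter of $E(y)$ is at most $2\varrho\sigma$.

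*4) An exchange inequality.* For $v\in E(y)$, define
$$s(v):=Kv-\nabla r(\pi(x_v)),\qquad s^*(v):=Kv-\nabla r(\pi^*(x_v)).$$
Let $v$ and $v'=v+te_i$ lie in $E(y)$, with $t>0$. Let $u$ and $u'$ be inputs at $x_v$ and $x_{v'}$ whose gaps $\Delta_{\hat V}$ sum to at most $\epsilon$.

Since $a(x_{v'})=a(x_v)-tBe_i$, the inputs $u'-te_i$ at $x_v$ and $u+te_i$ at $x_{v'}$ exchange the two successors. Both are admissible because $t\le2\varrho\sigma\le d_0$. When the two near-optimality inequalities are added, the terms with $q$ and $\hat V$ cancel, and
$$r(u)+r(u')\le r(u+te_i)+r(u'-te_i)+\epsilon .$$
The gradient of $r$ is $K$-Lipschitz on $\mathbb U$, so $\partial_ir(u')\le\partial_ir(u)+Kt+\epsilon/t$. Taking one input from $\pi$ and the other from $\pi^*$, in both orders, gives
$$s_i^*(v')\ge s_i(v)-\epsilon/t,\qquad s_i(v')\ge s_i^*(v)-\epsilon/t.\tag{11}$$

*5) The volume bound.* Let $\zeta=\mu_r\delta\sigma/\sqrt m$. By strong convexity and the definition of $\mathcal G_2$, the set $E(y)$ is covered by the $2m$ sets
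$$E_i^\pm:=\{v\in E(y)\mid\pm(s_i(v)-s_i^*(v))\ge\zeta\}.$$
Let $t_0=2\epsilon/\zeta\le C\delta^2\sigma$. Suppose that $v$ and $v'=v+te_i$, with $t\ge t_0$, both lie in $E_i^+$ or both lie in $E_i^-$. The first or the second inequality in (11), respectively, gives
$$s_i(v')\ge s_i(v)+\zeta/2 .$$

On $E(y)$, both $v$ and $\pi(x_v)$ vary by at most $C\sigma$, so $s_i$ ranges over an interval of length at most $C\sigma$. An arithmetic progression with step $t_0e_i$ therefore meets $E_i^\pm$ in at most $1+C\sigma/\zeta\le C/\delta$ points.

Integrating over the offset of the progression shows that each line parallel to $e_i$ meets $E_i^\pm$ in a set of length at most $Ct_0/\delta\le C\delta\sigma$. By Fubini's theorem and the diameter bound,
$$\operatorname{vol}E(y)\le2m\,C\delta\sigma\,(2\varrho\sigma)^{m-1}\le C\delta\sigma^m .$$
Thus (10) is at most $C\delta\int_{\mathcal S}\varphi\,p\,dy$. Adding the contribution of $\mathcal G_1$ and using $\gamma\ge1$ completes the proof. ∎
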